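# Steering Any Number of Identical Chaplygin Beanies with One Weakly Vibrating Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chaplygin beanie is a cart with one no-slip wheel and a rotor attached by a torsional spring. We place any number of identical, unpowered beanies on a platform that translates along one fixed line, in the ideal model without dissipation or collisions. Robots whose states agree up to translation, or up to reflection in that line, remain so related forever, and a robot that is its own mirror image remains so. We prove that any two collective states free of these symmetries are joined exactly, given enough time, by a platform motion that is arbitrarily small together with any prescribed number of derivatives. Between rest states of this kind, the robots can follow independently chosen paths to any accuracy. Such path following also works with the platform unactuated: one motorized beanie, not initially parallel to the line, can produce the required vibration by recoil. The mechanism is a frequency band in which the spring reverses the direction of vibrational thrust.

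## I. Introduction

A robot without motors can still locomote if its environment moves. Buchanan, Dear, Kelly, Travers and Choset [1] studied this for Chaplygin beanies on a translating platform. Their simulations show that the platform can make one chosen robot travel or linger. They also identified the difficulty with several robots: an input aimed at one sets the others drifting, so the robots cannot be served in turn. They closed by proposing *mechanical communication*, in which robots act on one another through the medium they share.

Our first objective is to determine how much authority the platform has over many robots. It appears to have very little. Each robot has seven state variables, the robots have the same parameters, and a translating platform exerts the same inertial force everywhere. We restrict the platform further, to arbitrarily weak vibrations along a single line. Even so, any collective state with no translation or mirror symmetry can be steered exactly to any other such state (Theorem 2). If the platform may translate in the whole plane, only the translation symmetry remains an obstruction (Corollary 1). Between rest states without these symmetries, the paths of all the robots can be prescribed to any accuracy, up to a common reparametrization of time (Theorem 1).

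Our second objective is to remove the external actuator. Suppose the platform slides freely along its line and carries one additional beanie, which has a motor and is not initially parallel to that line. Starting with everything at rest, this motor can make the passive robots carry out any task covered by Theorem 1 (Theorem 3). The motorized robot's own path is not prescribed.

Throughout, the model has no dissipation or collisions, the inputs are open loop, and no bound is placed on their duration.

Section II reviews related work and Section III sets up the model. Section IV explains the role of the spring, and Section V uses it to plan motions from rest. Section VI treats robots that are already moving. Section VII treats mechanical communication, and Section VIII lists remaining problems.

## II. Prior Work

The internally actuated beanie was analyzed in [2]. Passive beanies on a platform appear in [3] and [1], where simulations locate effective propulsion between the frequencies $\omega_{nat}$ and $\omega_{mod}$ defined below. The closest recent work is by Moradi and Kelly [4], who control the heading of one passive two-link robot using both components of the platform's acceleration. They observe that two front-to-back symmetric active robots could supply that acceleration. They leave open the case of asymmetric active robots, which travel and turn as they work. Theorem 3 treats a version of this problem for beanies.

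Vibrating plates can manipulate several parts through friction fields that vary with position [5], [6]. A translating platform offers no such variation. Robots receiving a broadcast input have been controlled by exploiting obstacles [7] or differences in their parameters [8]. Lie algebraic results on ensembles include [9], [10], and in [11] one controlled particle steers many others through singular interactions.

Several of our tools are established. The quadratic effect of vibration on a mechanical system is described by the symmetric product [12], [13]. The enlargement of the set of inputs in Section IV is the saturation method of Jurdjevic and Kupka [14]. Its combination with a topological argument to reach targets exactly follows Agrachev and Sarychev [15]. Beauchard and Pozzoli [16] give a general controllability criterion, with unrestricted controls, which assumes that certain quadratic brackets can be followed in both directions. Competing quadratic terms are known to restore controllability in large time, as in Brockett's example discussed in [17]. We show that the spring supplies such a competing term for all the robots at once, and that weak inputs can bring a drifting collection to the regime where this applies.

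## III. Mathematical Preliminaries

### A. Robot Description

We use the parameters of [1], all positive: mass $m$, rotor inertia $B$, cart inertia $C$, spring stiffness $k$, and distance $a$ from the wheel to the center of mass. A robot has center of mass $\mathbf x=(x,y)$ relative to the platform, heading $\theta$, and spring deflection $\phi\in\mathbb R$. Put $\mathbf e=(\cos\theta,\sin\theta)$ and $\mathbf n=(-\sin\theta,\cos\theta)$. The no-slip constraint is
$$\dot{\mathbf x}=u\,\mathbf e+a\dot\theta\,\mathbf n,$$
where $u$ is the forward speed.

The platform is displaced by $p(t)$ in the direction $\mathbf e_x=(1,0)$. With $f$ the constraint force, the Lagrange–d'Alembert equations are
$$m(\ddot{\mathbf x}+\ddot p\,\mathbf e_x)=f\mathbf n,\qquad C\ddot\theta=k\phi-af,\qquad B(\ddot\theta+\ddot\phi)=-k\phi. \tag{1}$$
Until Section VII we prescribe $p$. An external force can produce any prescribed $p$, whatever the mass of the platform.

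### B. Nonholonomic Reduction

Let $I=B+C+ma^2$ and write $\theta=\vartheta+\chi$, where $\chi=-B\phi/I$. Define
$$b_0=\frac{ma}{I},\qquad b=\frac{ma}{I-B},\qquad b_1=b-b_0,\qquad \nu^2=\frac{kI}{B(I-B)}.$$
Then $0<ab_0<ab<1$. Eliminating $f$ from (1) gives
$$\dot u=a\dot\theta^2-\ddot p\cos\theta,\qquad \ddot\vartheta=b_0\sigma,\qquad \ddot\chi+\nu^2\chi=b_1\sigma,\qquad \sigma:=\ddot p\sin\theta-u\dot\theta. \tag{2}$$
The two frequencies singled out in [1] satisfy
$$\omega_{nat}^2=\frac kB=\frac{b_0}{b}\nu^2,\qquad \omega_{mod}^2=\frac{k(B+C)}{BC}=\frac{1-ab_0}{1-ab}\nu^2, \tag{3}$$
so $\omega_{nat}<\nu<\omega_{mod}$.

We will use an energy and a momentum vector,
$$E=\frac{u^2}2+\frac{a\dot\vartheta^2}{2b_0}+\frac{a(\dot\chi^2+\nu^2\chi^2)}{2b_1},\qquad P=\dot p\,\mathbf e_x+u\,\mathbf e+\frac{\dot\vartheta}{b_0}\mathbf n.$$
By (2),
$$\dot E=-\ddot p\,\dot x,\qquad \dot P=\dot\theta\Big(a\dot\theta-\frac{\dot\vartheta}{b_0}\Big)\mathbf e. \tag{4}$$
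The first identity shows that solutions exist for all time.

### C. Inputs and Symmetries

Fix the number of robots $N\ge1$, an integer $\ell\ge0$, and a bound $\beta>0$. All three are arbitrary.

**Definition 1 (Weak input).** An *input* is a function $p\in C_c^\infty(0,T)$, for some $T>0$. It is *weak* if $|p^{(i)}|<\beta$ for $0\le i\le\ell$.

The platform thus starts and ends at rest at the origin. Weak inputs can be concatenated and reversed in time. Motion with $p=0$ is called *free*.

Put $\zeta=(\dot\vartheta,\chi,\dot\chi)$. A robot's *state* consists of its position and its *reduced state* $(\theta,u,\zeta)$. It is *at rest* if $u=0$ and $\zeta=0$, and it *cruises* if $u>0$ and $\zeta=0$. The *mirror image* of $(\theta,u,\zeta)$ is $(-\theta,u,-\zeta)$.

**Definition 2 (Asymmetry).** A state of the $N$ robots is *asymmetric* if their reduced states and the mirror images of these are $2N$ distinct points. A configuration is *regular* if the numbers $\cos\theta_j$ are distinct and different from $\pm1$.

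A rest state is asymmetric exactly when its configuration is regular. Each input acts on every robot's reduced state by the same diffeomorphism, which commutes with mirroring. Hence no input, weak or not, creates or destroys asymmetry.

## IV. Role of the Spring via Averaging

### A. Robots Without Springs

**Proposition 1.** *Suppose the rotor is locked to the cart. If an input takes the robot from rest to rest while its heading stays in an open half circle, then its final pose equals its initial pose.*

So without the spring, even one robot cannot be moved a short distance and parked while roughly keeping its heading.

*Proof.* Identity (4) holds with $\vartheta=\theta$ and gives $\dot P=-(1/b_0-a)\dot\theta^2\mathbf e$. The vectors $\mathbf e$ lie in an open half plane and $P(0)=P(T)=0$, so $\dot\theta\equiv0$. Then $P\equiv0$, which means $\dot{\mathbf x}=-\dot p\,\mathbf e_x$. ∎

### B. The Averaged System

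With the spring present, we combine slow and resonant forcing. For small $\epsilon>0$ put $\tau=\epsilon t$ and
$$\ddot p=\epsilon^2\Phi,\qquad \Phi=F(\tau)+\operatorname{Re}\big(G(\tau)e^{i\nu t}\big), \tag{5}$$
where the *controls* $F$ and $G$ are real and complex, respectively. Introduce scaled velocities by
$$\dot p=\epsilon V,\qquad u=\epsilon U,\qquad \dot\vartheta=\epsilon W,\qquad \dot\chi+i\nu\chi=\epsilon Ae^{i\nu t}.$$
Let $\mathbf r=\mathbf x-a\mathbf e$ be the position of the wheel. Put $\Omega=W+\operatorname{Re}(Ae^{i\nu t})$ and $\Sigma=\Phi\sin\theta-U\Omega$. With primes denoting $d/d\tau$, the exact equations are
$$p'=V,\quad V'=\Phi,\quad \mathbf r'=U\mathbf e,\quad \theta'=\Omega,$$
$$U'=a\Omega^2-\Phi\cos\theta,\quad W'=b_0\Sigma,\quad A'=b_1e^{-i\nu t}\Sigma.$$
Averaging over the phase $\nu t=\nu\tau/\epsilon$ gives
$$\begin{gathered}
p'=V,\qquad V'=F,\qquad \mathbf r_j'=U_j\mathbf e(\theta_j),\qquad \theta_j'=W_j,\\
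U_j'=aW_j^2+\tfrac a2|A_j|^2-F\cos\theta_j,\\
W_j'=b_0(F\sin\theta_j-U_jW_j),\qquad A_j'=\tfrac{b_1}2(G\sin\theta_j-U_jA_j).
\end{gathered}\tag{6}$$
The averaged energy bounds solutions on finite intervals, as before.

We use the first-order averaging theorem [18] in the following form. On a fixed $\tau$ interval, exact and averaged solutions with the same initial state differ by $O(\epsilon)$, uniformly over compact sets of initial states and $C^1$-bounded sets of controls.

The configuration of (6) is $q=(p,(\mathbf r_j,\theta_j)_j)$, and its velocity is $v=(V,(U_j,W_j,A_j)_j)$.

### C. Impulses Produced by the Platform

A *field* is a tuple $Y=(g,h,\alpha;\gamma)$, where $g,h$ are real trigonometric polynomials, $\alpha$ is a complex one, and $\gamma\in\mathbb R$. We omit $\gamma$ when it is zero. The *kick* $Y$ leaves $q$ fixed, adds $\gamma$ to $V$, and adds $(g,h,\alpha)(\theta_j)$ to $(U_j,W_j,A_j)$ for every $j$.

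**Definition 3 (Available field).** A field $Y$ is *available* if the following holds for every compact set of initial states of (6) and all $\mu_0,\delta>0$. There are $T>0$ and controls $F_\mu,G_\mu\in C_c^\infty(0,T)$, continuous in $\mu\in[0,\mu_0]$ for the $C^\infty$ topology, such that from every initial state in the set:

1. the configuration stays within $\delta$ of its initial value;
2. the final state is within $\delta$ of the result of the kick $\mu Y$.

A *coast* is a solution of (6) with $F=G=0$. A *maneuver* is a finite sequence of coasts and kicks $\mu Y$, with $Y$ available and $\mu\ge0$. In a *family of maneuvers*, the fields and coasting times are fixed, and the strengths $\mu$ depend continuously on a parameter in a compact set.

Kicks and coasts are uniformly continuous on compact sets. Concatenating controls from Definition 3 therefore approximates any family of maneuvers by a continuous family of controls of common duration. The approximation is uniform for the final state, and for the configuration path if the maneuver is regarded as pausing at each kick.

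In particular, available fields form a convex cone. This cone is closed under uniform limits. Let $\mathcal L$ be the vector space of fields $Y$ for which both $Y$ and $-Y$ are available. Write $s=\sin\theta$ and $c=\cos\theta$, and define
$$Q(Y)=\Big(ah^2+\tfrac a2|\alpha|^2-hg_\theta,\ \ -b_0gh-hh_\theta,\ \ -\tfrac{b_1}2g\alpha-h\alpha_\theta\Big),$$
$$\langle X:Y\rangle=Q(X+Y)-Q(X)-Q(Y).$$

**Lemma 1.**

*(a) $\mathcal L$ contains $Y_0=(-c,b_0s,0;1)$ and $(0,0,\kappa s)$ for all $\kappa\in\mathbb C$.*

*(b) If $Y\in\mathcal L$, then $Q(Y)$ is available.*

*(c) If $X$, $Y$ and $Q(Y)$ lie in $\mathcal L$, then so does $\langle X:Y\rangle$.*

*Proof.* For (a), use short pulses of $F$ or $G$ with fixed integral.

For (b), apply the kick $\lambda\sqrt\mu\,Y$, coast for time $\lambda^{-2}$, and apply the kick $-\lambda\sqrt\mu\,Y$. During the coast write $v=\lambda\sqrt\mu\,Y(q)+\tilde v$. While $(q,\tilde v)$ is bounded, (6) gives
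$$q'=O(\lambda),\qquad \tilde v'=\lambda^2\mu\,Q(Y)(q)+O(\lambda).$$
So as $\lambda\to\infty$ the configuration moves by $O(1/\lambda)$, and the maneuver converges to the kick $\mu Q(Y)$, uniformly on compact sets. Fix a large $\lambda$ and approximate the two kicks by controls.

For (c), the fields
$$Q(\delta X\pm Y/\delta)-Q(Y)/\delta^2=\delta^2Q(X)\pm\langle X:Y\rangle$$
are available by (b). Let $\delta\to0$. ∎

**Proposition 2.** *$\mathcal L$ contains every field $\big(s^6\pi_1(c),\,s^{11}\pi_2(c),\,s^5\pi_3(c)\big)$, where $\pi_1,\pi_2$ are real polynomials and $\pi_3$ is a complex polynomial. Consequently, a fixed finite sequence of available kicks produces any prescribed change of $v$ at any regular configuration, with strengths continuous in the configuration and in the change.*

At a regular configuration, the averaged system therefore behaves as though each component of its velocity had its own actuator.

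*Proof.* We have
$$Q(Y_0)=\big(-b_0(1-ab_0)s^2,\,0,\,0\big),\qquad Q(0,0,s)=\big(\tfrac a2s^2,\,0,\,0\big).$$
The first is the backward thrust behind Proposition 1. The second comes from the spring. It has the opposite sign and the same dependence on heading, so $(s^2,0,0)\in\mathcal L$.

Let $\mathcal F=\{\varphi:(\varphi,0,0)\in\mathcal L\}$, and let $\mathcal A$ be the real algebra generated by $\mathcal F$. For $\varphi\in\mathcal F$ we have $Q(\varphi,0,0)=0$. By Lemma 1(c), $\mathcal L$ is therefore preserved by the operator sending $X=(g,h,\alpha;\gamma)$ to
$$D_\varphi X=-\frac1{b_0}\langle X:(\varphi,0,0)\rangle=\Big(\frac{h\varphi_\theta}{b_0},\ \varphi h,\ \frac{b_1}{2b_0}\varphi\alpha\Big).$$
Apply these operators repeatedly to $(0,0,\kappa s)$. Then use Lemma 1(c) with $\langle(0,0,\alpha):(0,0,s)\rangle=(as\operatorname{Re}\alpha,0,0)$. This gives
$$(0,0,\kappa s\psi)\in\mathcal L\quad\text{and}\quad s^2\psi\in\mathcal F\qquad(\psi\in\mathcal A,\ \kappa\in\mathbb C). \tag{7}$$
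In particular $s^4\in\mathcal F$. Now
$$D_{s^4}Y_0=(4s^4c,\,b_0s^5,\,0),\qquad D_{s^2}D_{s^2}Y_0=(2s^4c,\,b_0s^5,\,0).$$
Hence $s^4c\in\mathcal F$ and $(0,s^5,0)\in\mathcal L$.

Since $\mathbb R[c]=\mathbb R[s^2]+c\,\mathbb R[s^2]$, the algebra $\mathcal A$ contains $s^4\mathbb R[c]$. Thus (7) supplies the first and third components in the statement. For $\varphi\in s^6\mathbb R[c]$, the field $D_\varphi(0,s^5,0)=(s^5\varphi_\theta/b_0,\,s^5\varphi,\,0)$ has first component in $s^6\mathbb R[c]$. Subtracting that component supplies the second.

Finally, consider the span of $Y_0$ and of the stated fields with $\deg\pi_i<N$. By Lagrange interpolation, evaluation at a regular configuration maps this space isomorphically onto the space of velocities. The inverse depends continuously on the configuration. Expand in a fixed basis and split each coefficient into its positive and negative parts. ∎

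## V. Motion Planning from Rest

### A. From Maneuvers to Exact Inputs

**Lemma 2.** *Let $\bar z$ be a state of (6) with $p=V=0$, and let $z^*$ be one with $p=0$ and $v=0$. Suppose a family of maneuvers, indexed by $\xi$ in a closed ball about $z^*$, takes $\bar z$ to $\xi$ while keeping $|p|<\beta$. Let $\delta>0$.*

*Then $\bar z$ has a neighborhood $\mathcal N$ in $\{p=V=0\}$ with the following property. For all small $\epsilon$, every state of the robots whose scaled coordinates lie in $\mathcal N$ is taken exactly to the rest state $z^*$ by a weak input. The configuration stays within $\delta$ of that of one of the maneuvers. All velocities, and $\int|\ddot p|\,dt$, are $O(\epsilon)$ uniformly on $\mathcal N$.*

*Proof.* Let $\varrho$ be the radius of the ball. Approximate the maneuvers by a continuous family of controls, then choose $\mathcal N$ small, then choose $\epsilon$ small. By averaging, we can arrange that the exact system driven by (5) obeys the configuration bound, keeps $|p|<\beta$, and ends at a scaled state $\mathcal E(\xi)$ within $\varrho/2$ of $\xi$.

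For each initial state in $\mathcal N$, the continuous map $\xi\mapsto z^*+\xi-\mathcal E(\xi)$ sends the ball into itself. Brouwer's theorem gives a fixed point, at which $\mathcal E(\xi)=z^*$.

For this $\xi$, both $p$ and $\dot p$ vanish at both ends and $\ddot p$ has compact support. So $p$ is an input. We have $\dot p=O(\epsilon)$, and by (5) each higher derivative is $O(\epsilon^2)$, so the input is weak. Its duration is $O(1/\epsilon)$, which bounds the integral. ∎

### B. Following Prescribed Paths

**Theorem 1.** *Let $\Gamma:[0,1]\to \mathrm{SE}(2)^N$ be a continuous path with regular endpoints, and let $\delta>0$. Some weak input takes the robots from rest at $\Gamma(0)$ exactly to rest at $\Gamma(1)$, with their poses at time $t$ within $\delta$ of $\Gamma(\varsigma(t))$ for an increasing homeomorphism $\varsigma:[0,T]\to[0,1]$.*

The path need not respect the wheel constraints, and it need not stay regular. If it keeps the robots apart, so does the actual motion for small $\delta$.

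*Proof.* Consider coasts of unit duration. A robot with initial velocity $(U,0,0)$ translates by $U$ along its heading. One with initial velocity $(0,W,0)$ turns by $W+O(W^3)$ while its wheel moves by $O(W^2)$. So every small turn is produced by a unique small $W$, depending smoothly on the angle. By Proposition 2, all velocities can be reset at will whenever the configuration is regular.

Let $d>0$ be small, and let $q,\hat q$ be regular configurations at distance less than $d^2$. Choose $\Delta\in(d,2d)$ such that the headings $\theta_j+\Delta$ are regular. This excludes finitely many values. In four successive coasts, let robot $j$

1. translate by $l_j$;
2. turn by $\Delta$;
3. translate by $\hat l_j$;
4. turn by $\hat\theta_j-\theta_j-\Delta$.

The turns displace the wheel by $O(d^2)$, independently of $l_j$ and $\hat l_j$. Arrival at $\hat{\mathbf r}_j$ is therefore a linear equation
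$$l_j\mathbf e(\theta_j)+\hat l_j\mathbf e(\theta_j+\Delta)=O(d^2),$$
with determinant $\sin\Delta$. Its solution is $O(d)$. Choose $V$ so that the platform moves from $p$ to $\hat p$ in the first coast and is still in the others. A last kick sets any desired final velocity.

Every kick occurs at a regular configuration. The maneuver stays within $O(d)$ of $q$ and depends continuously on its final state.

Subdivide $\Gamma$ into arcs of diameter less than $d^2/2$, and perturb the interior nodes slightly to make them regular. Join successive nodes as above, with $p=0$. Letting the final state vary in a small ball gives a family to which Lemma 2 applies. Take $d$ and the tolerance in that lemma small enough. ∎

The first kick overwrites the initial velocity, so this family of maneuvers exists for any initial $v$.

## VI. Robots with Drift

Lemma 2 applies only to slowly moving robots. We now show that weak inputs can slow down any asymmetric collection while keeping its members distinguishable.

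### A. Stable Trajectories of the Passive System

Equation (2) gives $\dot\zeta=\Lambda(u)\zeta+\ddot p\sin\theta\,\mathbf b$, where
$$\Lambda(u)=\begin{pmatrix}-b_0u&0&-b_0u\\0&0&1\\-b_1u&-\nu^2&-b_1u\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}b_0\\0\\b_1\end{pmatrix}.$$
The characteristic polynomial is $\lambda^3+bu\lambda^2+\nu^2\lambda+b_0u\nu^2$. So $\Lambda(u)$ is invertible for $u\neq0$. Since $b>b_0$, the Routh–Hurwitz criterion shows that it is stable for $u>0$.

For any solution of $\dot\zeta=\Lambda(u)\zeta$, with $u$ constant or not,
$$\dot\theta=\dot\vartheta+\dot\chi\equiv0\ \text{ on an interval}\quad\Longrightarrow\quad\zeta\equiv0. \tag{8}$$
Indeed, on that interval $\ddot\vartheta=0$, so $\ddot\chi=0$, so $\chi=0$ and $\dot\vartheta=0$.

The next lemma is a fixed-platform counterpart of [1, Proposition 1]. Let $\mathcal B$ be the open set of reduced states with $\zeta\ne0$ or $u>0$.

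**Lemma 3.** *Every free motion starting in $\mathcal B$ converges exponentially to a cruising state $(\theta_\infty,\sqrt{2E},0)$. The limit $P_\infty=\sqrt{2E}\,\mathbf e(\theta_\infty)$ of $P$ is real analytic on $\mathcal B$. Near each cruising state, $P_\infty-P$ and its $u$ derivative are $O(|\zeta|^2)$.*

*Proof.* The energy is constant and $u$ is nondecreasing. On the limit set $u$ is constant, so $\dot\theta\equiv0$ there and $\zeta=0$ by (8). Thus $u\to\pm\sqrt{2E}$. The sign is positive because $u(0)>-\sqrt{2E}$.

Now take complex initial data near a cruising state with speed $U$. A Hermitian Lyapunov function for $\Lambda(U)$ gives $|\zeta(t)|=O(|\zeta(0)|e^{-\gamma t})$, with $\gamma>0$, as long as $u$ stays near $U$. It does so forever, since $\dot u=O(|\zeta|^2)$. Hence $\theta$ converges, and $\int_0^\infty\dot P\,dt$ converges uniformly to a holomorphic function that is $O(|\zeta(0)|^2)$. Cauchy's estimate bounds its $u$ derivative. Every motion in $\mathcal B$ enters such a neighborhood, and the flow is analytic. ∎

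### B. Frequency Response Analysis

**Proposition 3.** *Apply the input $\eta p$ to a robot cruising with speed $U$ and heading $\theta^0$. As $\eta\to0$,*
$$P_\infty=\Big(U+\frac{\eta^2\sin^2\theta^0}{2\pi}\int_{\mathbb R}K(\omega,U)\,|\widehat{\ddot p}(\omega)|^2\,d\omega\Big)\mathbf e(\theta^0)+O(\eta^3),$$
*where*
$$K(\omega,U)=\frac{b(1-ab)(\omega^2-\omega_{nat}^2)(\omega_{mod}^2-\omega^2)}{b^2U^2(\omega^2-\omega_{nat}^2)^2+\omega^2(\omega^2-\nu^2)^2}.$$

To leading order, frequencies between $\omega_{nat}$ and $\omega_{mod}$ propel the robot and frequencies outside that band brake it. This holds at every cruising speed and for all parameter values, provided $\sin\theta^0\neq0$. It is the band found numerically in [1].

*Proof.* Smooth dependence on $\eta$ and the exponential estimate above give $\zeta=\eta\zeta_1+O(\eta^2e^{-\gamma t})$ and $\theta=\theta^0+O(\eta)$, for some $\gamma>0$. Here $\dot\zeta_1=\Lambda(U)\zeta_1+\ddot p\sin\theta^0\,\mathbf b$. Taking Fourier transforms,
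$$\widehat{\dot\theta_1}=\frac{\sin\theta^0\,\widehat{\ddot p}}{U+iS},\qquad \frac{\widehat{\dot\vartheta_1}}{b_0}=\frac S\omega\,\widehat{\dot\theta_1},\qquad S(\omega)=\frac{\omega(\nu^2-\omega^2)}{b(\omega_{nat}^2-\omega^2)}.$$
Integrate (4) and apply Parseval's identity. This gives the expansion with
$$K=\frac{a-S/\omega}{U^2+S^2}, \tag{9}$$
which equals the stated expression by (3). ∎

### C. Separating the Robots

By (9), robots with different speeds have different frequency responses. We first arrange that the speeds differ and that no robot lines up with the platform's axis.

**Lemma 4.** *A weak input takes any asymmetric state to one at which (i) every $\zeta_j\ne0$, (ii) the energies $E_j$ are distinct, and (iii) every $\sin\theta_{\infty,j}\neq0$.*

*Proof.* We impose the inequalities one at a time, beginning with those in (i). Those already imposed define an open set preserved by free motion. It therefore suffices to obtain each new one by an input $\eta p$, with $p$ fixed and $\eta$ arbitrarily small.

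*Condition (i).* If $\zeta_j=0$, asymmetry gives $\sin\theta_j\neq0$. After two integrations by parts, the first variation of $\zeta_j(T)$ is
$$\sin\theta_j\int_0^Te^{(T-t)\Lambda}\Lambda^2\mathbf b\,p(t)\,dt,\qquad \Lambda=\Lambda(u_j).$$
For $u_j\ne0$, invertibility gives $\Lambda^2\mathbf b\ne0$. For $u_j=0$, we have $\Lambda^2\mathbf b=(0,0,-\nu^2b_1)$. So some $p$ makes the variation nonzero.

From now on (i) holds. By (8) and analyticity, each $\sin\theta_j(t)$ has only isolated zeros along the free motion.

*A test for (ii) and (iii).* Let $H$ be either $E_j-E_l$ or the $y$ component of $P_{\infty,j}$. It is analytic on $\mathcal B^N$. If the inequality $H\ne0$ cannot be obtained, then for every input $p$, the value of $H$ after $\eta p$ is zero for all small $\eta$. We claim that this implies the following.

> $(*)$ For all $t,\mu\ge0$, $H$ vanishes at the state obtained from the free motion at time $t$ by replacing every $u_j$ with $u_j-\mu\sin^2\theta_j$.

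To prove this, wait for time $t$ and then apply $p=\eta\lambda^{-1}p_0(\lambda^2\,\cdot)$ for time $\lambda^{-2}$, where $p_0\in C_c^\infty(0,1)$. Put $\tilde u=u+\dot p\cos\theta$. By (2),
$$\dot{\tilde u}=a\dot\theta^2-\dot p\,\dot\theta\sin\theta,\qquad \frac d{dt}(\dot\vartheta-b_0\dot p\sin\theta)=-b_0\tilde u\dot\theta,$$
$$\frac d{dt}(\dot\chi-b_1\dot p\sin\theta)=-\nu^2\chi-b_1\tilde u\dot\theta.$$
While these variables are bounded, $\dot\theta=b\dot p\sin\theta+O(1)$. Thus
$$\dot{\tilde u}=-b(1-ab)\dot p^2\sin^2\theta+O(\lambda).$$
The other two derivatives are $O(\lambda)$, as are $\dot\theta$ and $\dot\chi$.

As $\lambda\to\infty$, the final state therefore tends to the one in $(*)$ with $\mu=\eta^2b(1-ab)\int\dot p_0^2$, uniformly for $\eta\in[0,1]$. These limits satisfy (i), so for large $\lambda$ the whole curve of final states lies in $\mathcal B^N$. By analyticity in $\eta$, $H$ vanishes along that curve. Passing to the limit proves $(*)$. These large inputs serve only in this test and are never applied to the robots.

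*Condition (ii).* Take $H=E_j-E_l$ and compare powers of $\mu$ in $(*)$. Along the free motion we find $\sin^2\theta_j\equiv\sin^2\theta_l$ and $u_j\equiv u_l$. By analyticity, $\theta_l\equiv\pm\theta_j+n\pi$ for a fixed sign and integer $n$. Since $\ddot\theta=-bu\dot\theta-\nu^2\chi$, we also have $\zeta_l\equiv\pm\zeta_j$ with the same sign. If $n$ is even, this contradicts asymmetry.

If $n$ is odd, then $\dot x_l=-\dot x_j$. By (4), the first variation of $H$ is $-2\int\ddot p\,\dot x_j\,dt$, and it vanishes for all $p$. So $\dot x_j$ is affine in $t$, and being bounded it is constant. By (1), $f_j\sin\theta_j\equiv0$, so $f_j\equiv0$ and $\ddot\phi_j=-\omega_{mod}^2\phi_j$. Since $\zeta_j\to0$, this forces $\phi_j\equiv0$. Then $\ddot\theta_j\equiv0$, and hence $\dot\theta_j\equiv0$. By (8), this contradicts (i).

*Condition (iii).* Take $H$ to be the $y$ component of $P_{\infty,j}$ and drop the index $j$. By $(*)$, $\partial_uH=0$ along the free motion. Lemma 3 gives $\partial_uH=\sin\theta+O(|\zeta|^2)$ for large $t$. Hence
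$$\sin\theta(t)=O(|\zeta(t)|^2).$$
Choose $t_n\to\infty$ such that $\zeta(t_n)/|\zeta(t_n)|$ converges. Then $\zeta(t_n+\cdot)/|\zeta(t_n)|$ converges uniformly on $[0,1]$ to a nonzero solution of $\dot\zeta=\Lambda(\sqrt{2E})\zeta$. Divide
$$\sin\theta(t_n+t)-\sin\theta(t_n)=\int_{t_n}^{t_n+t}\dot\theta\cos\theta$$
by $|\zeta(t_n)|$. The left side tends to zero and $\cos\theta\to\pm1$. So the limiting solution has $\dot\vartheta+\dot\chi\equiv0$, contradicting (8). ∎

### D. Selective Braking

**Lemma 5.** *For each asymmetric state there are a numbering of the robots and headings $\theta^0_j$, with $\sin\theta_j^0\neq0$, such that the following holds. For any $0<U_1^*<\dots<U_N^*$, weak inputs bring the reduced states arbitrarily close to $(\theta_j^0,U_j^*,0)_j$.*

*Proof.* Let $\mathcal Z$ be the closure of the set of collective reduced states reachable by weak inputs. By continuity, weak inputs and free motion map $\mathcal Z$ into itself. By Lemmas 3 and 4, it contains a cruising state with headings $\theta^0$ as stated. After renumbering, its speeds $U^0$ lie in
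$$\mathcal C=\{0<U_1<\dots<U_N\}.$$

Let $\Psi$ be the squared distance to $U^*$ in the coordinates $\log U_1,\log(U_2-U_1),\dots,\log(U_N-U_{N-1})$. It is proper on $\mathcal C$, and its only critical point is $U^*$. For $\mu>0$, minimize
$$\mu\Psi(U)+\operatorname{dist}(\theta,\theta^0)$$
over cruising states in $\mathcal Z$ with $U\in\mathcal C$. A minimizer $(\theta,U)$ exists and satisfies $\operatorname{dist}(\theta,\theta^0)\le\mu\Psi(U^0)$. For small $\mu$ it has every $\sin\theta_j\neq0$.

Suppose $U\ne U^*$. Then the numbers $\kappa_j=\partial_j\Psi(U)\sin^2\theta_j$ are not all zero. By (9),
$$\sum_j\kappa_jK(\omega,U_j)=\Big(a-\frac S\omega\Big)R(S^2),\qquad R(X)=\sum_j\frac{\kappa_j}{X+U_j^2}. \tag{10}$$
The poles are distinct, so $R(X)\neq0$ for some $X>0$. The function $S^2$ takes this value somewhere in $(0,\omega_{nat})$, where $a-S/\omega<0$. It also takes it somewhere in $(\omega_{nat},\nu)$, where $a-S/\omega>0$. At one of these frequencies, say $\omega_0$, the sum (10) is negative.

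Take $p=\rho(t/L)\cos\omega_0t$, with $0\ne\rho\in C_c^\infty(0,1)$. As $L\to\infty$, the normalized measure $|\widehat{\ddot p}|^2d\omega$ concentrates at $\pm\omega_0$. The sum (10) is even, bounded and continuous, so its integral against this measure is negative for large $L$.

Fix such an $L$, apply $\eta p$ with $\eta$ small, and let the robots move freely. The limiting cruising state lies in $\mathcal Z$. By Proposition 3, $\Psi$ has decreased by a positive multiple of $\eta^2$, up to $O(\eta^3)$, while the headings have changed by $O(\eta^3)$. This contradicts minimality.

Hence $U=U^*$. Let $\mu\to0$ and use that $\mathcal Z$ is closed. ∎

### E. Manipulation

**Theorem 2.** *For any two asymmetric states of $N$ identical passive beanies, some weak input takes the first exactly to the second. The set reachable from an asymmetric state is thus precisely the set of asymmetric states.*

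Every position, heading, velocity and spring variable is prescribed here, $7N$ quantities in all, with no restriction on the initial or final energy.

*Proof.* We first steer an asymmetric state to a regular rest state. Take the numbering and the headings $\theta^0$ from Lemma 5. Let $\bar z$ be the state of (6) with these headings, with $U_j=j$, and with all other coordinates zero.

Apply the kick $(0,s^{11},0)$ and coast. Writing $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$, we have at the start of the coast
$$c_j'=-s_j^{12},\qquad c_j''=-c_js_j^{22}+b_0\,j\,s_j^{12}.$$
If $c_j=c_l$ initially for some $j\neq l$, then the first derivatives agree and the second derivatives differ. So the configuration is regular after any sufficiently short coast of positive duration.

Follow this by the family of maneuvers in the proof of Theorem 1, for a constant path. Lemma 2 then provides a neighborhood $\mathcal N$ of $\bar z$. Fix a small $\epsilon$ for which its conclusion holds.

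By Lemma 5 with $U_j^*=\epsilon j$, we can reach a state whose scaled coordinates lie in $\mathcal N$ after each robot is translated. Translating a robot does not affect its dynamics. So a further weak input brings all the robots exactly to rest in a regular configuration.

Equations (1) are invariant under time reversal, and reversing all velocities preserves asymmetry. Apply what we have proved to the target with its velocities reversed, and run that input backward. It takes a regular rest state to the target. Theorem 1 joins the two rest states. The last assertion follows from Section III-C. ∎

**Corollary 1.** *If the platform may translate in the whole plane, weak inputs join any two states in each of which the $N$ reduced states are distinct. Robots with equal reduced states can never be given different ones.*

*Proof.* Relative to an axis at angle $\gamma$, a mirror relation requires $\theta_j+\theta_l\equiv2\gamma\pmod{2\pi}$, possibly with $j=l$. So both states are asymmetric for all but finitely many axes, and Theorem 2 applies. The last assertion follows from uniqueness of solutions. ∎

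## VII. Mechanical Communication

Now let the platform have any mass $M>0$ and slide freely along the $x$ axis. Add a robot, numbered $0$, whose spring is replaced by a motor. Its equations are (1) with the spring torque $-k\phi$ replaced by a control torque $\mathcal T(t)$. When everything starts at rest, conservation of momentum gives the platform's equation,
$$M\dot p+m\sum_{j=0}^N(\dot p+\dot x_j)=0. \tag{11}$$

**Theorem 3.** *Let $\Gamma$ and $\delta$ be as in Theorem 1. Suppose the whole system starts at rest, with the passive robots at $\Gamma(0)$ and with $\sin\theta_0\neq0$. There is a smooth torque on $[0,\infty)$ under which the passive robots follow $\Gamma$ to within $\delta$, in the sense of Theorem 1, and then remain exactly at rest at $\Gamma(1)$. The resulting platform motion is a weak input.*

The motorized robot can push the platform as long as it does not line up with the axis. We keep it from doing so by first giving it forward speed. This is done near the band edge $\omega_{mod}$, where the passive robots feel no thrust to leading order.

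*Proof.* *Step 1: solving for the torque.* A proposed $p$ determines the passive motions. Equation (11) then requires
$$\dot x_0=w:=-\Big(1+\frac Mm\Big)\dot p-\sum_{j\ge1}(\dot p+\dot x_j).$$
With $c=\cos\theta_0$, the wheel constraint and the longitudinal equation of robot $0$ become
$$a\dot c=w-u_0c,\qquad \dot u_0=\frac{a\dot c^2}{1-c^2}-\ddot p\,c,\qquad u_0(0)=0. \tag{12}$$
Suppose the solution exists for all time with $|c|<1$. Then it determines $\theta_0$, and the first equation of (1) determines $f_0$. Define $\mathcal T=-C\ddot\theta_0-af_0$ and integrate the rotor equation. All equations of the coupled system now hold, so by uniqueness this torque produces $p$. It remains to choose $p$.

*Step 2: a pulse that barely disturbs the passive robots.* Let $\psi=\rho(t/L)\cos\omega t$, with $\rho$ as in Lemma 5. Apply $\eta p_0$, where $p_0=\ddot\psi+\nu^2\psi$. For a passive robot at rest with heading $\theta^0$, the coefficients of $\eta$ in the solution of (2) are
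$$u^{(1)}=-\dot p_0\cos\theta^0,\qquad \vartheta^{(1)}=b_0p_0\sin\theta^0,\qquad \chi^{(1)}=b_1\ddot\psi\sin\theta^0.$$
They vanish outside the pulse. By (3) and (4), the coefficient of $\eta^2$ in the final value of $P$ is
$$-b(1-ab)\sin^2\theta^0\,\mathbf e(\theta^0)\int(\dddot\psi+\omega_{nat}^2\dot\psi)(\dddot\psi+\omega_{mod}^2\dot\psi)\,dt.$$
The integral is the same for every robot. Divided by $L$, it converges as $L\to\infty$, locally uniformly in $\omega>0$, to
$$\tfrac12\omega^2(\omega^2-\omega_{nat}^2)(\omega^2-\omega_{mod}^2)\int\rho^2.$$
It therefore vanishes at frequencies $\omega_L\to\omega_{mod}$. Take $\omega=\omega_L$.

Now replace $\psi(t)$ by $\psi(t)+\psi(t-t_*)$, where $t_*>L$ is an odd multiple of $\pi/\nu$. The second-order part of $\sigma$ is
$$\sigma^{(2)}=\ddot p_0\,\theta^{(1)}\cos\theta^0-u^{(1)}\dot\theta^{(1)}.$$
It consists of two copies of one function, shifted by $t_*$. Hence $\int e^{-i\nu t}\sigma^{(2)}dt=0$, and no second-order oscillation of $\chi$ remains. The second-order part of $P$ also vanishes at the end. After the two pulses, each passive robot therefore has $(u,\zeta)=O(\eta^3)$. Its pose has stayed within $O(\eta)$ of its initial value.

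*Step 3: the same pulse propels robot $0$.* For a passive robot, the coefficient of $\eta$ in $\dot p+\dot x_j$ is
$$(1-ab)\sin^2\theta_j^0\,(\dddot\psi+\omega_{mod}^2\dot\psi),$$
which tends uniformly to zero as $L\to\infty$. Put $s_0=\sin\theta_0(0)$ and $\mu=M/m+s_0^2$. By (12), the coefficient of $\eta$ in $a\dot c$ is $-\mu\dot p_0+o(1)$ during the pulses and zero outside them. Also,
$$\frac d{dt}(u_0+\dot p\,c)=\frac{a\dot c^2}{1-c^2}+\dot p\,\dot c.$$
So the final speed is $u_0=\kappa\eta^2+O(\eta^3)$, where
$$\kappa=\frac{\mu M}{a\,m\,s_0^2}\int\dot p_0^2\,dt+o(L).$$
Since $\omega_{mod}\neq\nu$, the integral grows like a positive multiple of $L$. Fix $L$ large enough that $\kappa>0$. For small $\eta$ the input is weak, and $c$ stays within $O(\eta)$ of its initial value.

*Step 4: following the path.* Put $\epsilon=\eta^{5/2}$. After Step 2, the scaled velocities of the passive robots are $O(\eta^{1/2})$. For small $\eta$, their state lies in the neighborhood that Lemma 2 provides for the maneuvers of Theorem 1. Continue with the weak input given by that lemma, and then with $p=0$. The passive robots move as required.

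Throughout this continuation, $w$ and $\int|\ddot p|\,dt$ are $O(\eta^{5/2})$. By (12), $u_0\ge\kappa\eta^2/2$ for as long as the solution exists. The first equation of (12) shows that $|c|$ decreases whenever it exceeds $|w|/u_0=O(\eta^{1/2})$. So $|c|$ stays bounded away from $1$.

Finally, (1) gives $\ddot y_0=-(\dot w+\ddot p)\cot\theta_0$. Hence $u_0=w\cos\theta_0+\dot y_0\sin\theta_0$ cannot blow up. The solution of (12) is global, and Step 1 supplies the torque. ∎

## VIII. Conclusions and Future Work

In the ideal model, one arbitrarily weak scalar vibration controls any number of identical passive beanies on the set of asymmetric states. The frequency band observed in [1] enters three times. Near rest, it cancels the backward thrust that obstructs a robot with a locked rotor. At finite speed, it lets the platform brake or propel robots selectively. At its upper edge, it lets a motorized robot gather speed while barely disturbing the others.

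Our constructions use nested limits and give no useful estimate of duration. How the shortest duration grows with $N$ and with $1/\beta$ is a natural next question, as is the effect of a fixed amount of friction. Proposition 3 concerns small open-loop inputs and does not settle the long-time behavior under the finite-amplitude feedback law simulated in [1]. Theorem 3 confines the platform to a line and leaves the motorized robot moving. Whether one motor suffices when the platform recoils in both directions remains open.
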